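# A Shift-and-Count Proof of the Integrality Theorem for Flow-Based Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof of the integrality theorem of Teich and Thiele for their flow model of resource-constrained scheduling is presented. As in their proof, the data are integers, each operation has a single resource type and a positive execution time, and flow against the precedence order is set to zero. (1) We show that, for every linear objective, integrality has to be imposed only on the flows between operations unrelated by precedence. (2) The underlying polyhedral statement is proved in two steps: fractional times are shifted together, and fractional flows are counted. No unimodularity theory, determinants or induction are used. (3) For nonnegative combinations of latency and resource cost, given a latency bound and sufficiently large model constants, we add a second proof that uses only rounding and sorting.

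# Chapter 1: Introduction

A schedule with limited resources can be described by recording how each resource is handed from one operation to the next. Teich and Thiele [TT96] turned this description into an integer linear program (ILP), the *flow model*, whose number of variables does not depend on the time horizon. Related resource-flow models are studied in project scheduling [AMR03, QT12].

The main theorem of [TT96], Theorem 3.1 there, identifies a subset of the variables whose integrality suffices. Its substance is their Theorem 3.2: fixing these variables leaves an integral polyhedron. We reprove both statements.

## 1.1 Techniques for proving integrality

The proof in [TT96] writes the model in block-matrix form, separates times from flows, and shows that both blocks are totally unimodular. It imports three results:

- the Hoffman–Kruskal theorem [HK56];
- the total unimodularity of incidence matrices;
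- the partition criterion of Ghouila-Houri [Gho62], which is applied to the flow block by a case analysis.

The third result can be avoided by the standard device of splitting each node in two, which turns the flow block into a transportation problem. That route still rests on the first two results, or on integrality theorems for flows and potentials. The general framework of van der Hulst and Walter [HW25] treats arguments of this kind under the name *implied integrality*. Its block criterion (Theorem 13) takes total unimodularity as a hypothesis.

Our proof needs none of these results. Its two ideas are classical. Shifting all fractional coordinates together is folklore for difference constraints. Counting fractional edges against degree equations is known from the assignment problem, and the closest earlier argument is that of Lau, Ravi and Singh [LRS11, Chapter 1]; see also [Bar02, Section II.5]. The contribution here is to apply the two ideas directly to the scheduling constraints, where they give the whole theorem without any matrix analysis or iteration.

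## 1.2 Overview

Chapter 2 states the model. In Chapter 3, we 1) reduce the main theorem to one polyhedral statement and 2) prove that statement. It contains Theorems 3.2 and 3.4 of [TT96], and it covers the latency and resource constraints that are absent from the matrices analyzed there. Chapter 4 gives 3) the sorting argument, which is not needed for the main proof.

# Chapter 2: The Flow Model

## 2.1 Notation and problem formulation

Let $G(V,E)$ be a directed acyclic graph whose nodes are the *operations*. We write $i\prec j$ if $i\ne j$ and $G$ has a directed path from $i$ to $j$. Operation $i$ has an execution time $d_i\in\mathbf Z_{\ge0}$ and exactly one resource type. This is the case without module selection, the setting of [TT96, Section 3.2].

**Definition 2.1 (Flow graph)** *For each type $k$, take the operations of that type and a resource node $r_k$, and join every ordered pair of distinct nodes among them by a flow edge. A flow edge $(i,j)$ between two operations is called* inner. *An inner edge is* forward *if $i\prec j$,* backward *if $j\prec i$, and* free *otherwise.*

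The number of free edges is the number $N_{ILP}$ of [TT96].

**Definition 2.2 (Ports)** *The* in-port *of a node $u$ is the set of flow edges entering $u$. Its* out-port *is the set of flow edges leaving $u$. The sums of the flow variables over these two sets are denoted $\mathrm{in}(u)$ and $\mathrm{out}(u)$.*

## 2.2 ILP flow model

There is a start time $t_i\ge0$ for each operation and a flow $x_e\ge0$ for each flow edge. The constraints are

$$
\begin{array}{lll}
\text{(F)} & \mathrm{in}(i)=\mathrm{out}(i)=1 & \text{for } i\in V,\\
\text{(D)} & t_j-t_i\ge d_i & \text{for } (i,j)\in E,\\
\text{(S)} & t_j-t_i\ge d_i+(x_{ij}-1)\,\delta_{ij} & \text{for inner edges } (i,j).
\end{array}
$$

Depending on the optimization problem, any of the following may be added:

$$
\begin{array}{lll}
\text{(Z)} & t_i\le \bar L-d_i & \text{for } i\in V,\\
\text{(R)} & \mathrm{out}(r_k)\le a_k & \text{for each type } k,\\
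\text{(L)} & L-t_i\ge d_i & \text{for } i\in V.
\end{array}
$$

The constants $\delta_{ij}$, $\bar L$ and $a_k$ are nonnegative integers. In (L), the latency $L\ge0$ is a further variable. We call the $t_i$ and $L$ the *time variables*. The solution polyhedron is denoted $P_F$, and the convex hull of its integer points is denoted $P_I$.

For $x_{ij}=0$, constraint (S) is *switched off* and reads $t_j-t_i\ge d_i-\delta_{ij}$. The constants in [TT96] are meant to be so large that this restricts nothing. Accordingly, we call $\delta_{ij}$ *large* if the switched-off inequality follows from $t\ge0$, (D) and (Z). For instance, $\delta_{ij}\ge\bar L$ is large when (Z) is present.

# Chapter 3: Analysis of the Flow Model

## 3.1 Polyhedral theory

**Definition 3.1 (Integral polyhedron)** *A polyhedron is* integral *if it is the convex hull of its integer points.*

We use only the usual restatement of this definition: a rational polyhedron in the nonnegative orthant is integral if and only if all its vertices are integer points [Sch86, Section 16.3]. A number is *fractional* if it is not an integer.

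## 3.2 Analysis of the solution polyhedron

**Theorem 3.1 (Integrality constraints)** *Consider the model of Chapter 2 with all $d_i>0$.*

1. *On a forward edge, (S) is redundant. On a backward edge, every solution with $x_{ij}\in\{0,1\}$ has $x_{ij}=0$. Once this value is fixed, (S) is switched off there, and hence redundant if $\delta_{ij}$ is large.*
2. *Let $M$ be the set of points of $P_F$ whose flow is zero on the backward edges and binary on the $N_{ILP}$ free edges, all other variables being real. Then $\mathrm{conv}(M)=P_I$. In particular, every linear objective has the same optimal value over $M$ as over the integer solutions.*

**Proof:** 1) If $i\prec j$, adding (D) along a path gives $t_j-t_i\ge d_i$. This implies (S), since $x_{ij}\le1$ by (F). If $j\prec i$, then (D) gives $t_j\le t_i$, whereas (S) with $x_{ij}=1$ would give $t_j-t_i\ge d_i>0$.

2) By part 1, $M$ contains all integer points of $P_F$. Moreover, $M$ is a union of polyhedra, one for each choice of the binary values. In each of them, after (S) is dropped on the forward edges, every flow variable occurring in (S) is fixed. By the next theorem these polyhedra are integral, so $M\subseteq P_I$. □

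**Theorem 3.2 (Integrality after fixing)** *In the model of Chapter 2, let $A$ be any set of inner edges and let $X\in\{0,1\}^A$. Keep (S) only for the edges in $A$, and fix $x_e=X_e$ for $e\in A$. The resulting polyhedron is integral.*

**Proof:** Substitute $X$ into (S). Every constraint now compares an integer constant with an expression of one of three kinds: a single variable, a difference of two time variables, or the flow through a port.

Let $p$ be a feasible point with a fractional coordinate. It suffices to find a direction $z\neq0$ such that

$$
\text{every such expression that is an integer at } p \text{ vanishes at } z. \tag{$*$}
$$

Indeed, the constraints that are tight at $p$ then stay tight at $p\pm\varepsilon z$, and the others stay satisfied for small $\varepsilon>0$. So $p$ is not a vertex.

*Shift.* Suppose that some time variable is fractional. Let $z$ be $1$ on the fractional time variables and $0$ on all other variables. If two times differ by an integer, then both or neither of them are fractional. Hence $(*)$ holds.

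*Count.* Otherwise, the set $W$ of edges with fractional flow is nonempty. We look for $z$ supported on $W$. Condition $(*)$ then consists of one equation

$$\sum_{e\in Q\cap W}z_e=0$$

for each port $Q$ that meets $W$ and has integer flow at $p$. Such a port contains at least two edges of $W$, since a sum with exactly one fractional term is fractional. The in-ports are disjoint, so they contribute at most $|W|/2$ equations. The same holds for the out-ports.

If both bounds are attained, each of the two families partitions $W$. Both groups of equations then add up to $\sum_{e\in W}z_e=0$, so one equation is redundant. In every case there are fewer than $|W|$ independent homogeneous equations in $|W|$ unknowns, and a solution $z\ne0$ exists. □

This completes the proof of the main theorem. With $A$ the set of free edges, Theorem 3.2 gives Theorem 3.2 of [TT96]. With $A=\emptyset$, it gives their Theorem 3.4.

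The next example explains two conventions in Theorem 3.1. Both are taken from the proof in [TT96], although the statement there does not spell them out.

**Example 3.1** *Take two operations $1\prec2$ of the same type, with $x_{12}=x_{21}=1$ and all other flows zero.*

- *Let $d_1=d_2=1$ and $t=(0,1)$. If (S) were deleted on the backward edge without setting $x_{21}=0$, this point would be feasible and would use no resource. So the variable must be eliminated together with its inequality, as in [TT96, Lemma 3.1].*
- *Let $d_1=d_2=0$ and $t=(0,0)$. This point satisfies (F), (D) and (S) with flow on a backward edge. So the positivity assumption cannot be dropped from Theorem 3.1. Theorem 3.2 does not need it.*

A second example shows that the counting step addresses a difficulty inherent in the statement.

**Example 3.2** *Take operations $u_1,\dots,u_m,w_1,\dots,w_m$ of one type, with unit execution times, all dependencies $(u_i,w_j)$, all $\delta_{ij}=2$, and resource bound $m$. Fix the flow on the free and backward edges to zero. The $u_i$ then absorb all flow leaving the resource node, and the feasible matrices $(x_{u_iw_j})$ are exactly the doubly stochastic ones. Thus any proof of Theorem 3.2 also proves Birkhoff's theorem [Bir46] that these matrices are convex combinations of permutation matrices.*

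# Chapter 4: Solution Strategy for Latency and Cost Objectives

The four optimization problems listed in [TT96, Section 2.1] involve only the latency and the numbers of resources. For these, any point of $M$ can be rounded explicitly. The construction uses the classical first-in, first-out rule for jobs with fixed times; see [GS78] for the fixed job schedule problem.

**Theorem 4.1 (Rounding by sorting)** *Suppose that all $d_i>0$, that (Z) is present, and that all $\delta_{ij}$ are large. For every point of $M$ there is an integer point of $P_F$ in which each time variable and each $\mathrm{out}(r_k)$ has its former value rounded down.*

**Proof:** An inner edge with positive flow is either forward, or free with flow $1$. Hence

$$x_{ij}>0\ \Longrightarrow\ t_i+d_i\le t_j. \tag{4.1}$$

Round all time variables down. This preserves (4.1), (D), (Z), (L) and nonnegativity.

Consider a type with $m$ operations and resource node $r$, and put $a=\lfloor\mathrm{out}(r)\rfloor\le m$. List the operations as $j_1,\dots,j_m$ by nondecreasing start time, and as $i_1,\dots,i_m$ by nondecreasing finish time.

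Let $1\le q\le m-a$. The operations $j_1,\dots,j_{q+a}$ receive $q+a$ units of flow, of which less than $a+1$ come from $r$. So more than $q-1$ units come from operations. Each operation sends one unit in total, so there are at least $q$ senders. By (4.1), all of them finish by the time $j_{q+a}$ starts. Therefore $i_q$ also finishes by then, and in particular $i_q\ne j_{q+a}$.

Replace the flow of this type by one unit on each of the edges

$$(r,j_q)\ \text{ for } q\le a,\qquad (i_q,j_{q+a})\ \text{ for } q\le m-a,\qquad (i_q,r)\ \text{ for } q>m-a,$$

and zero elsewhere. Then (F) holds and $\mathrm{out}(r)=a$, so (R) is preserved. Constraint (S) was just verified on the inner edges used, and it is redundant on the others. Repeat this for every type. □

Under its hypotheses, Theorem 4.1 shows without linear algebra that the $N_{ILP}$ binary variables suffice for minimizing any nonnegative combination of latency and resource cost. The construction may change the flow on the free edges, so it does not replace Theorem 3.2.

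# Chapter 5: Summary and Conclusions

The integrality theorem of [TT96] follows from one observation: a tight constraint that involves a fractional variable involves at least two. For times, this allows all fractional values to be shifted together. For flows, it leaves fewer independent equations than unknowns. In the original setting of integer data, positive execution times and no module selection, these two steps prove the theorem for every linear objective, with or without latency and resource constraints.
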